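# A Sharp Threshold for the Oracle Property in Low-rank Covariance Estimation from Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

A $d\times d$ covariance matrix of rank $r$ has $D=rd-r(r-1)/2$ degrees of freedom, while its spectrum has only $r$. We prove that with Gaussian quadratic measurements the two nevertheless cost the same, down to the leading constant, once $r$ exceeds a power of $\log d$. With $(1-\varepsilon)D$ measurements, even noiseless ones, no procedure can estimate the rank, or the eigenvalues beyond inverse-polylogarithmic accuracy. With $(1+\varepsilon)D$ measurements, an estimator finds the rank exactly and every eigenvalue at the rate of an oracle that knows the column space, provided the nonzero eigenvalues exceed the noise level. Up to logarithmic factors, the lower bound extends to every linear sketch that is spread evenly over directions, including all fixed families of Pauli observables.

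## 1. Introduction

Many questions about a covariance matrix concern only its eigenvalues: how many factors drive the data, and how much variance each explains. In compressive covariance sketching (CCS), the sample covariance matrix $\Sigma_T=\frac1T\sum_{t\le T}x_tx_t^\top$ is never formed. One records only

$$y_i=a_i^\top\Sigma_Ta_i+\eta_i,\qquad i=1,\dots,m,\tag{1}$$

for random sensing vectors $a_i\in\mathbb R^d$. Convex programs recover a matrix of rank $r$ from $O(rd)$ such measurements [2–4]. The limit for recovery by any method is set by the number of degrees of freedom [6, 7],

$$D(r)=rd-r(r-1)/2.$$

Our starting point is [1]. Following [5], it seeks an *oracle property*: the estimator should find the true rank and be as accurate as if it had been told the column space. For the matrix itself this is impossible (Remark 7). The rank and the eigenvalues, however, do not depend on the column space. Can they be estimated at the oracle rate? Can they be learned from fewer measurements than the matrix?

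Earlier work gives hope for the second question. The effective rank can be estimated from very few measurements [8]. Moment methods give a coarse spectrum before the matrix is recoverable, from samples [9], entries [10] and quantum measurements [11]. There are also lower bounds for rank testing and spectral estimation by arbitrary linear sketches [12–14], most recently the near-optimal bounds for Schatten norms in [15]. Bounds of that kind cannot reach the scale $rd$ when $r\ll d$, because compressing the matrix to one generic $(r+1)$-dimensional subspace decides whether its rank exceeds $r$. To our knowledge, no lower bound growing with $d$ was known for model (1) in this regime, and no sharp constant in any regime.

In this paper we answer both questions. Our contributions are as follows.

- For $m\le(1-\varepsilon)D(r)$, matrices of rank $r$ are statistically indistinguishable from matrices of much larger rank. The extra eigenvalues have total mass $r/\operatorname{polylog}d$, and no noise is needed (Theorem 3).
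- For $m\ge(1+\varepsilon)D(r)$, the oracle property holds for the spectrum, with no dependence on the condition number (Theorem 4).
- The lower bound holds for any linear sketch, in terms of one geometric parameter. The logarithmic loss in accuracy cannot be removed (Proposition 6).

The lower bound uses moment matching, as in [16]. In that method, noise usually hides the unmatched moments. Here they must be hidden by the unknown matrix itself, which has barely more degrees of freedom than there are measurements. We integrate by parts about $\log d$ times, as in Malliavin calculus [17], and replace the inverse Malliavin matrix by a polynomial of polylogarithmic degree. Each integration then costs only a power of $\log d$.

## 2. Compressive Covariance Sketching

### 2.1. The Quadratic Measurement Model

We write $\Sigma$ for the matrix being sketched. It is $\Sigma_T$ in (1), and the population covariance $\Sigma^*$ when $T=\infty$. Its eigenvalues are $\sigma_1\ge\sigma_2\ge\cdots$, and $\mathcal A(\Sigma)=(a_i^\top\Sigma a_i)_i$.

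**Assumption 1.** *The $a_i$ are independent $N(0,I_d)$ vectors. The $\eta_i$ are independent, centered and sub-Gaussian with variance proxy $\delta^2\ge0$. The sensing vectors, the noise and $\Sigma$ are mutually independent.*

### 2.2. The Proposed Estimator

Let $\Sigma=U\Theta U^\top$ with $\Theta$ diagonal and positive definite. If $U^\top V$ is invertible, the nonzero eigenvalues of $\Sigma$ are exactly the roots $\sigma$ of

$$\det\big(V^\top\Sigma^2V-\sigma\,V^\top\Sigma V\big)=0.$$

This is a form of the Nyström identity. It needs only a crude estimate $V$ of the column space. We estimate $\Sigma^2$ by a product of two independent unbiased estimates of $\Sigma$, since squaring one estimate would create a bias proportional to $d$. Sample splitting is used in [18] to remove a similar bias from spectral projectors.

### 2.3. Applications

- **Choosing the sketch size.** The number of measurements needed depends on the unknown rank. By Theorem 3, no smaller preliminary Gaussian sketch can reveal that rank in general.
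- **Quantum tomography.** Random Pauli expectations, $rd\operatorname{polylog}d$ in number, reconstruct a state of rank $r$ [19]. By Theorem 3(b), no fixed family of $rd/\operatorname{polylog}d$ exact Pauli expectations can even test for that rank.
- **Matrix completion.** The same obstruction holds for every pattern with at most $r/\operatorname{polylog}d$ observed entries in each row.

## 3. Estimation Algorithm

Write $\operatorname{sym}(M)=(M+M^\top)/2$.

**Algorithm 1.** *Input:* the data, $\varepsilon$, an upper bound $r$ on the rank, and a threshold $\lambda$.

1. Using the first $m_0=\lceil(1+\varepsilon/2)D(r)\rceil$ measurements, let $\widetilde\Sigma$ minimize $\|y-\mathcal A(X)\|_1$ over $X\succeq0$ of rank at most $r$.
2. Divide the rest into three batches of $n=\lfloor(m-m_0)/6\rfloor$ pairs. From a pair $(a,y),(a',y')$ form $u=(a+a')/\sqrt2$, $v=(a-a')/\sqrt2$ and $z=(y-y')/2$. For batch $l\in\{0,1,2\}$ set
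$$Y_l=\widetilde\Sigma+\frac1n\sum_i\big(z_i-u_i^\top\widetilde\Sigma v_i\big)\operatorname{sym}(u_iv_i^\top).$$
3. Let $\widehat r$ be the number of eigenvalues of $Y_0$ strictly above $\lambda$. Let $V$ hold their orthonormal eigenvectors.
4. Let $\widehat\sigma_1\ge\dots\ge\widehat\sigma_{\widehat r}$ be the roots of
$$\det\big(\operatorname{sym}(V^\top Y_1Y_2V)-\sigma V^\top Y_1V\big)=0,$$
and put $\widehat\sigma_j=0$ for $j>\widehat r$. Return zeros if $V^\top Y_1V$ is not positive definite.

Step 1 is non-convex, and we claim no running time for it. The analysis uses only the bound $\|\widetilde\Sigma-\Sigma\|_F=O(\delta)$. When $m\ge Crd$, the convex program of [2] on half of the data supplies this bound, and the algorithm then runs in polynomial time.

## 4. Main Theories

### 4.1. Backgrounds and Assumptions

Throughout, $L=\log d$, the number $\varepsilon\in(0,1)$ is fixed, and $d$ is sufficiently large in terms of $\varepsilon$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbb S^d$ is the space of real symmetric matrices with the Frobenius inner product.

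A noiseless linear sketch is equivalent to observing $\Pi\Sigma$, where $\Pi$ is the orthogonal projection onto the span $\mathcal S\subset\mathbb S^d$ of the sensing matrices.

**Definition 2.** *For an orthonormal basis $S_1,\dots,S_m$ of $\mathcal S$, let $\rho(\mathcal S)=\|\sum_iS_i^2\|$.*

This number does not depend on the basis and is at least $m/d$. For $m$ Pauli observables it is at most $m/d$. For observed entries it is at most the largest number of observations in a row.

### 4.2. Statistical Properties

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $L^{C_0}\le r<r'\le(1-\varepsilon)d$ and $\mu=L^{-C_0}$. There are priors $\pi_0,\pi_1$ on positive semidefinite matrices such that*

- *under $\pi_0$, the rank is $r$ and the nonzero eigenvalues lie in $[\mu,1]$;*
- *under $\pi_1$, the rank is $r'$ and the nonzero eigenvalues lie in $[\mu r/r',1]$.*

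*The two laws of the data are within total variation distance $1/d$ in each of these cases:*

*(a) the data are $(a_i,y_i)_{i\le m}$ under Assumption 1, and $m\le(1-\varepsilon)D(r)$;*

*(b) the data are $\Pi\Sigma$, for any fixed $\mathcal S$ with $1+\rho(\mathcal S)\le rL^{-C_0}$.*

*Moreover, fix $\gamma\in(0,1)$ and let $d$ be large in terms of $\gamma$ as well. If $r\ge d^\gamma$ and $m\le rd^{1-\gamma}$, then (a) holds for priors with a constant $\mu=\mu(\varepsilon,\gamma)>0$.*

When $r'\ge2r$, every matrix drawn from $\pi_1$ is at nuclear distance at least $\mu r/2$ from all matrices of rank $r$. Condition (b) is sharp up to the power of $L$, since compression to an $(r+1)$-dimensional subspace has $\rho=(r+2)/2$.

**Theorem 4 (Oracle Property).** *Let Assumption 1 hold, $L^3\le r\le d$ and $m\ge(1+\varepsilon)D(r)$. There are constants $C_1,C_2,C_3$, depending only on $\varepsilon$, such that the following holds. Suppose $\Sigma\succeq0$ has rank $r_*\le r$ and its nonzero eigenvalues are at least $C_2\delta\sqrt{d/m}$. Run Algorithm 1 with $\lambda=C_1\delta\sqrt{d/m}$. With probability at least $1-1/d$,*

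$$\widehat r=r_*\qquad\text{and}\qquad\max_j|\widehat\sigma_j-\sigma_j|\le C_3\,\delta\sqrt{\frac{r_*+L}{m}}.$$

For $r_*\ge L$ this gives $\|\widehat\sigma-\sigma\|=O(r_*\delta/\sqrt m)$, which is the Frobenius rate of least squares with the column space known. For Gaussian samples with $T\ge r_*+L$, passing from $\Sigma_T$ to $\Sigma^*$ preserves the rank. It adds the usual full-data error $O(\|\Sigma^*\|\sqrt{(r_*+L)/T})$ to each eigenvalue [24].

**Corollary 5 (Sharp Threshold).** *Let $\nu=L^{-C_0-1}$, $1/\nu\le r\le d$, and let Assumption 1 hold with $0\le\delta\le\nu\sqrt r/L$. Let $\mathcal C$ be the class of $\Sigma\succeq0$ of rank at most $r$ with nonzero eigenvalues in $[\nu,1]$.*

*(i) If $m\le(1-\varepsilon)D(r)$, all estimators satisfy*

$$\sup_{\mathcal C}\mathbb P\Big(|\widehat r-\operatorname{rank}\Sigma|\ge\frac{\varepsilon r}{10}\Big)\ge\frac13,\qquad \sup_{\mathcal C}\mathbb P\Big(\frac1r\sum_{j\le r}|\widehat\sigma_j-\sigma_j|\ge\nu\Big)\ge\frac13 .$$

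*(ii) If $m\ge(1+\varepsilon)D(r)$, then for each $\Sigma\in\mathcal C$, with probability at least $1-1/d$, Algorithm 1 finds the rank and every eigenvalue to within $O(\delta\sqrt{r/m})=O(\delta/\sqrt d)$.*

The accuracy $\nu$ in (i) cannot be replaced by a constant. This follows from the method of [9, 10].

**Proposition 6.** *Let Assumption 1 hold with $\delta^2\le r$, and let $0\preceq\Sigma\preceq I$ have rank at most $r$. For each integer $1\le K\le m/2$, some estimator satisfies*

$$\mathbb E\,\frac1r\sum_{j\le r}|\widehat\sigma_j-\sigma_j|\le\frac CK+\frac1r\Big(C+\frac{CKrd}{m}\Big)^{K/2}.$$

*In particular, $m\ge rd/\log r$ gives error $O(\log\log r/\log r)$.*

**Remark 7.** The estimator of [1] is asserted to coincide with least squares on the true column space. With Gaussian noise, no estimator can return the true column space with positive probability for every such space. Indeed, the laws of the data are mutually absolutely continuous, and these uncountably many events are disjoint. The proof in [1] expands matrices into their two diagonal blocks and omits the off-diagonal ones. We use none of its results.

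## 5. Conclusion and Discussion

With Gaussian quadratic measurements, the rank and the fine spectrum become accessible at the same number of measurements as the matrix. From that point on they are available at the oracle rate.

Some growth of $r$ is necessary. The $k$-th cumulant of a noiseless measurement is $2^{k-1}(k-1)!\operatorname{tr}\Sigma^k$, so for bounded $r$ the spectrum can be estimated without looking at the sensing vectors. We have not optimized $C_0$ or the dependence on $\varepsilon$. The lower bounds concern the matrix being sketched, and so they apply to $\Sigma^*$ when $T=\infty$. It remains open whether exact rank determination needs $(1-o(1))D(r)$ measurements when the condition number is bounded.

## A. Appendices

### A.1. Technical Lemmata

Besides Gaussian concentration and the Poincaré inequality, we use five standard facts.

**(F1)** A vector-valued polynomial $H$ of degree at most $N$ in standard Gaussians satisfies $\|H\|_{L^p}\le(p-1)^{N/2}\|H\|_{L^2}$ for $p\ge2$ [20]. Taking $p=L^4$ gives $\|H\|\le eL^{2N}\|H\|_{L^2}$ outside an event of probability $e^{-L^4}$.

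**(F2)** For a vector field $W$ of a standard Gaussian $G$, let $\nabla^*W=\langle G,W\rangle-\operatorname{div}W$. Then $\mathbb E\langle\nabla h,W\rangle=\mathbb E[h\,\nabla^*W]$. If $W$ is a polynomial of degree less than $N$, then $\|\nabla^*W\|_{L^2}\le\sqrt N\|W\|_{L^2}$. To see this, take $h=\nabla^*W$ and use $\|\nabla h\|_{L^2}\le\sqrt N\|h\|_{L^2}$, which follows from the Hermite expansion.

**(F3)** A centered Gaussian $d_1\times d_2$ matrix $X$ satisfies [21]
$$(\mathbb E\|X\|)^2\le2\max(\|\mathbb EX^\top X\|,\|\mathbb EXX^\top\|)\log(d_1+d_2).$$

**(F4)** Let $0\preceq X_i\preceq RI_q$ be adapted, with conditional means $\bar X_i$. With probability at least $1-2qe^{-t}$, for all $j$,

$$\tfrac12\sum_{i\le j}\bar X_i-tRI\preceq\sum_{i\le j}X_i\preceq2\sum_{i\le j}\bar X_i+tRI.$$

This follows from the trace-exponential supermartingale of [22], since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

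**(F5)** A standard Gaussian $d\times s$ matrix with $s\le(1-\varepsilon)d$ has all singular values in $[\varepsilon\sqrt d/4,3\sqrt d]$ with probability at least $1-2e^{-\varepsilon^2d/32}$.

In this subsection $G$ is a standard Gaussian $d\times s$ matrix, $s\le d$, and $F=\Pi(GG^\top)$. Define $\Gamma:\mathcal S\to\mathcal S$ by

$$\langle M,\Gamma M'\rangle=\langle MG,M'G\rangle .$$

For $M\in\mathcal S$, the derivative of $F$ in the direction $MG$ is $2\Gamma M$. The square roots of the extreme eigenvalues of $\Gamma$ are 1-Lipschitz in $G$. The map $X:M\mapsto MG$ has $\mathbb EX^\top X=s\,\mathrm{Id}$ and $\mathbb EXX^\top=I_s\otimes\sum_iS_i^2$. Writing $\rho=\rho(\mathcal S)$, (F3) gives

$$\big(\mathbb E\|\Gamma\|^{1/2}\big)^2\le2\max(s,\rho)\log(2d^2).\tag{2}$$

**Definition 8.** *$\mathcal S$ is $s$-regular if $\rho\le sL^b$ and $\mathbb P(\lambda_{\min}(\Gamma)<sL^{-b})\le e^{-L^3}$. Here $b\ge20$ is the absolute constant of the next lemma.*

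**Lemma 9.** *For a sufficiently large absolute constant $b$:*

*(a) If $L^b\le s\le(1-\varepsilon)d$ and $m\le(1-\varepsilon)D(s)$, then with probability at least $1-e^{-L^3}$ the span of the $a_ia_i^\top$ is $s$-regular and has $\rho\le L^{b-1}(1+m/d)$.*

*(b) Every $\mathcal S$ with $(1+\rho)L^7\le s$ is $s$-regular.*

*Proof.* (a) We say *typically* for "outside an event of probability $d^{O(1)}e^{-L^4}$". We write $A\lessapprox B$ for $A\le L^CB$ with $C$ absolute. Constants depending on $\varepsilon$ are absorbed in one factor of $L$.

Condition on $G$, and let $U$ be an orthonormal basis of its range. Let $\mathcal T$ consist of the traceless symmetric matrices whose compression to $U^\perp$ vanishes. Its dimension is $D-1$, where $D=D(s)\in[sd/2,sd]$. The projections $x_i=P_{\mathcal T}(a_ia_i^\top)/\sqrt2$ are independent, centered and isotropic in $\mathcal T$. We first bound their Gram matrix from below.

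Let $P$ project onto the orthogonal complement in $\mathcal T$ of the $x_j$, $j\ne i$. Given those vectors, $\|Px_i\|_F^2$ is a quartic in $a_i$ with mean at least $\varepsilon D$. Its gradient is $2\sqrt2\,(Px_i)a_i$. By the Poincaré inequality its variance is at most

$$8\,\mathbb E\|x_i\|_F^2\|a_i\|^2\le CDd\le 2CD^2/s.$$

By (F1), typically every $x_i$ is at squared distance at least $h=\varepsilon D/2$ from the span of the others.

Let $J_j$ be the pseudo-inverse of the Gram matrix of $x_1,\dots,x_j$, padded with zeros to size $m$. Its diagonal entries are inverse squared distances, so typically $\operatorname{tr}J_j\le m/h\le2/\varepsilon$. Put $c_j=J_{j-1}(\langle x_i,x_j\rangle)_{i<j}$. The conditional mean of $c_jc_j^\top$ given the past is $J_{j-1}$. By (F1), typically $\|c_j\|^2\le L^{10}$ for all $j$. Block inversion gives

$$J_j=\sum_{i\le j}\frac{(c_i-e_i)(c_i-e_i)^\top}{\operatorname{dist}^2(x_i,\operatorname{span}\{x_l:l<i\})}\preceq\frac2h\Big(I+\sum_{i\le j}c_ic_i^\top\Big).$$

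Apply (F4) to $c_ic_i^\top\mathbf 1\{\|c_i\|^2\le L^{10}\}$. Typically,

$$\|J_j\|\le\frac2h(1+L^{14})+\frac4h\sum_{i<j}\|J_i\|\qquad\text{for all }j.$$

Gronwall's inequality yields $\|J_m\|\le\frac2h(1+L^{14})e^{8/\varepsilon}\lessapprox1/(sd)$.

Now let $M=\sum_iw_ia_ia_i^\top$ and $\omega=\sum_iw_i$. Since $\|P_{\mathcal T}M\|_F^2\le2\|MU\|_F^2$, we have shown that, for all $w$,

$$sd\|w\|^2\lessapprox\|MU\|_F^2 .$$

Next, $s\omega=\operatorname{tr}(U^\top MU)-\sum_iw_i(\|U^\top a_i\|^2-s)$. Hence typically

$$s\omega^2\lessapprox\|MU\|_F^2+m\|w\|^2\lessapprox\|MU\|_F^2 .$$

The vectors $a_ia_i^\top-I\in\mathbb S^d$ have covariance $2\,\mathrm{Id}$ and typically squared norm $\lessapprox d^2$. By (F4), $\|M-\omega I\|_F^2\lessapprox d^2\|w\|^2$. Together with (F5), these bounds give, typically and for all $w$,

$$s\|M\|_F^2+sd^2\|w\|^2\lessapprox d\|MU\|_F^2\lessapprox\|MG\|_F^2 .\tag{3}$$

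By Fubini's theorem and Markov's inequality, for all $(a_i)$ outside a set of probability $e^{-L^3}/2$, inequality (3) holds with $G$-probability at least $1-e^{-L^3}$. This is the required bound on $\lambda_{\min}(\Gamma)$.

Averaging (3) over that event in $G$ also gives $d^2\|w\|^2\lessapprox\|M\|_F^2$. For a unit vector $v$, the sum $\sum_i\|S_iv\|^2$ is the squared Hilbert–Schmidt norm of $M\mapsto Mv$ on $\mathcal S$. Therefore

$$\sum_i\|S_iv\|^2\lessapprox d^{-2}\sum_i\|a_i\|^2\langle a_i,v\rangle^2\lessapprox1+m/d,$$

where the last step holds typically, for all $v$, by (F1) and (F4).

(b) Write $\Gamma=\sum_{l\le s}\Gamma_l$, with one independent term for each column of $G$. Each has mean $\mathrm{Id}$. Let $R=(1+\rho)L^2$. By (2) for one column and Gaussian concentration, $\Gamma_l\mathbf 1\{\|\Gamma_l\|\le R\}$ has mean at least $\frac12\mathrm{Id}$. Then (F4) with $t=L^4$ gives $\lambda_{\min}(\Gamma)\ge s/4-RL^4\ge s/8$. ∎

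Let $\partial_i$ denote differentiation along $S_i$. For $f:\mathcal S\to\mathbb R^d$ define

$$\mathsf Bf=2\sum_iS_i\,\partial_if,$$

and let $\mathsf B$ act column by column on matrix-valued functions. The next lemma is the main estimate.

**Lemma 10.** *Let $\mathcal S$ be $s$-regular, $s\ge L^{4b+12}$ and $1\le k\le L+2$. Let $\phi:\mathcal S\to[-1,1]$ be smooth, with partial derivatives of order at most $k$ bounded by $e^{10L^2}$. Then*

$$\big\|\mathbb E\,[\mathsf B^k(\phi I)](F)\big\|\le\Lambda^k+e^{-L^3/5},\qquad\Lambda=L^{3b+9}\min\big(1,\sqrt{\rho/s}\big).$$

*Proof.* Put $u=sL^{b+2}$, $\bar\Gamma=\Gamma/u$ and $\zeta=\max(1,\|\bar\Gamma\|)$. By (2), $\|\bar\Gamma\|^{1/2}$ has mean at most $1/2$, and it is $u^{-1/2}$-Lipschitz. Gaussian concentration gives $\mathbb P(\zeta>1)\le e^{-u/8}$ and

$$\mathbb E\zeta^q\le1+\mathbb Ee^{2q(\|\bar\Gamma\|^{1/2}-1)}\le1+e^{-q+2q^2/u}\le2\qquad(0\le q\le u/2).\tag{4}$$

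Let $n=\lceil L^{2b+5}\rceil$ and $N=2nk\le L^{2b+7}$, so that $2n(N+1)\le u/2$. Define

$$p(x)=\sum_{j<n}(1-x)^j,\qquad V_i=\frac1{2u}\big(p(\bar\Gamma)S_i\big)G,\qquad R=(\mathrm{Id}-\bar\Gamma)^n.$$

Each $V_i$ is a polynomial vector field of degree at most $2n-1$. The derivative of $F$ along $V_i$ is $S_i-RS_i$. The Gram matrix of the $V_i$ is $\bar\Gamma p(\bar\Gamma)^2/(4u)$, which has norm at most $n^2\zeta^{2n}/(4u)$.

Outside an event of probability $2e^{-L^3}$, the spectrum of $\bar\Gamma$ lies in $[L^{-2b-2},1]$, and then $\|R\|\le e^{-L^3}$. We always have $\|R\|\le\zeta^n$. By (4) and the Cauchy–Schwarz inequality,

$$(\mathbb E\|R\|^2)^{1/2}\le2e^{-L^3/4}.\tag{5}$$

Let $H(G)\in\mathbb R^d$ be a polynomial of degree at most $N-2n$. Put $W=2\sum_i(S_iH)\otimes V_i$ and $H'=\nabla^*W$, where $\nabla^*$ acts on the second factor. Splitting $S_i=(S_i-RS_i)+RS_i$ and integrating by parts, we obtain

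$$\mathbb E\langle H,\mathsf Bf(F)\rangle=\mathbb E\langle H',f(F)\rangle+2\sum_i\mathbb E\langle S_iH,\partial_{RS_i}f(F)\rangle.\tag{6}$$

The degree of $H'$ exceeds that of $H$ by at most $2n$. The bound on the Gram matrix gives

$$\|W\|_F^2\le\frac{n^2\zeta^{2n}}u\sum_i\|S_iH\|^2\le\frac{n^2\zeta^{2n}\rho}{u}\|H\|^2 .$$

Apply (F2), Hölder's inequality, (4) and (F1), in that order:

$$\|H'\|_{L^2}\le n\sqrt{N\rho/u}\;\|\zeta^n\|_{L^{2N+2}}\|H\|_{L^{2+2/N}}\le4n\sqrt{N\rho/u}\,\|H\|_{L^2}\le\Lambda\|H\|_{L^2}.$$

Fix unit vectors $v,v'$. Start from the constant $H=v'$ and apply (6) successively with $f=\mathsf B^{k-1}(\phi v),\dots,\phi v$. The final main term has absolute value at most $\Lambda^k$, since $|\phi|\le1$. At each stage, $\|H\|_{L^2}$ and the first derivatives of $f$ are at most $e^{O(L^2)}$. By (5), the $k$ remainders sum to at most $e^{O(L^2)-L^3/4}\le e^{-L^3/5}$. ∎

**Lemma 11.** *If $\mathcal S$ is $s$-regular and $s\ge4L^b$, then for all $M\in\mathcal S$,*
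$$\mathrm{TV}(F,F+M)\le e^{-L^3}+Cd^4\|M\|_F.$$

*Proof.* Let $\chi=\min\{1,(\lambda_{\min}(\Gamma)^{1/2}-1)_+\}$. It is 1-Lipschitz, and $\mathbb P(\chi\ne1)\le e^{-L^3}$. The derivative of $F$ along $V=\frac12\chi\,(\Gamma^{-1}M)G$ is $\chi M$.

Where $\chi\ne0$ we have $\|\Gamma^{-1}\|\le1$, and the partial derivatives of $\Gamma$ have norm at most $2\|G\|_F$. Hence $|\nabla^*V|\le Cds(1+\|G\|_F)^2\|M\|_F$. For $|\phi|\le1$ with bounded derivatives, (F2) gives

$$|\mathbb E[\chi\,\partial_M\phi(F+tM)]|\le Cd^4\|M\|_F .$$

Integrate over $t\in[0,1]$ and take the supremum over $\phi$. ∎

**Lemma 12.** *Let $K\ge2$ and $w,w_0\ge1$ be integers, and let $0<t_1<\min\{1,w/(32K^3w_0)\}$. There are $C^1$ functions $x_1,\dots,x_K:[0,t_1]\to[1/(8K^2),1]$ with $|\dot x_l|\le4w_0/w$ such that $w_0t^k+w\sum_lx_l(t)^k$ is constant for $k=1,\dots,K$.*

*Proof.* Start at the Chebyshev nodes $x_l(0)=\sin^2\frac{(2l-1)\pi}{4K}$. They are at least $2/K^2$ apart and at least $1/(4K^2)$ from $0$ and $1$. Their Lagrange polynomials are bounded by $2$ on $[0,1]$, by the discrete orthogonality of Chebyshev polynomials.

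Suppose each node has moved by at most $1/(8K^3)$, and let $\ell_l$ be a Lagrange polynomial of the new nodes. Interpolate it at the old nodes and use Markov's inequality $\|\ell_l'\|_\infty\le2K^2\|\ell_l\|_\infty$. This gives

$$\|\ell_l\|_\infty\le2\sum_i|\ell_l(x_i(0))|\le2+\tfrac12\|\ell_l\|_\infty,$$

so $\|\ell_l\|_\infty\le4$.

Now solve $\dot x_l=-(w_0/w)\ell_l(t)$, where $\ell_l$ is formed from the current nodes. The speed bound keeps the solution in the above neighborhood up to time $t_1$. For $k\le K$, interpolation of the monomial of degree $k-1$ gives $w_0t^{k-1}+w\sum_l\dot x_lx_l^{k-1}=0$. ∎

### A.2. Proof of Theorem 3

*Proof.* **The priors.** Take $K=\lceil L\rceil$ and $\theta=L^{-3b-10}$. Put

$$w=\Big\lfloor\frac{\varepsilon r}{2K}\Big\rfloor,\qquad s=r-Kw,\qquad w_0=r'-r,\qquad t_1=\frac{w}{32K^3r'} .$$

Form a list $\theta_j(t)$ containing $w$ copies of each $\theta x_l(t)$ from Lemma 12 and $w_0$ copies of $\theta t$. Let $G\in\mathbb R^{d\times s}$ and $g_j\in\mathbb R^d$ be independent standard Gaussians, and set

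$$Q(t)=GG^\top+\sum_j\theta_j(t)g_jg_j^\top .$$

Let $\pi_0$ and $\pi_1$ be the laws of $Q(0)/(9d)$ and $Q(t_1)/(9d)$, conditioned on the event in (F5) for the $r'$ Gaussian columns. The ranks are $r$ and $r'$, and all eigenvalues are at most $1$. The nonzero eigenvalues are at least $c\varepsilon^3\theta K^{-4}$ under $\pi_0$, and at least $r/r'$ times this under $\pi_1$. This gives the stated ranges for large $C_0$. The conditioning changes total variation distances by an exponentially small amount, so we drop it.

**A regular sketch.** Let $\mathcal S$ be $s$-regular and put $Y(t)=\Pi Q(t)$. This is $F$ plus an independent term. Add to $Y(t)$ a standard Gaussian vector of $\mathcal S$ multiplied by $d^{-8}$. By Lemma 11 this changes its law by $O(d^{-3})$.

It therefore suffices to compare $\mathbb E\phi(Y(0))$ and $\mathbb E\phi(Y(t_1))$ when $\phi$ is the corresponding Gaussian smoothing of a function bounded by $1$. The derivatives of $\phi$ of order $k$ are at most $d^{8k}\sqrt{k!}$. So Lemma 10 applies to $\phi$ and to all its translates.

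Let $f_k=\mathsf B^k(\phi I)$. Differentiation in $\theta_j$ and Gaussian integration by parts in $g_j$ give, respectively,

$$\frac{\partial}{\partial\theta_j}\mathbb E\phi(Y)=\tfrac12\mathbb E\,g_j^\top f_1(Y)g_j,\qquad \mathbb E\,g_j^\top f_k(Y)g_j=\mathbb E\operatorname{tr}f_k(Y)+\theta_j\,\mathbb E\,g_j^\top f_{k+1}(Y)g_j .$$

Iterating the second identity $K$ times yields

$$2\frac{d}{dt}\mathbb E\phi(Y)=\sum_{k=1}^K\Big(\sum_j\dot\theta_j\theta_j^{k-1}\Big)\mathbb E\operatorname{tr}f_k(Y)+\sum_j\dot\theta_j\theta_j^K\,\mathbb E\,g_j^\top f_{K+1}(Y)g_j .$$

The first sum vanishes by Lemma 12. In the second, condition on all the $g_j$ and apply Lemma 10:

$$|\mathbb E\,g_j^\top f_{K+1}(Y)g_j|\le d\big(\Lambda^{K+1}+e^{-L^3/5}\big).$$

We have $\theta_j\le\theta\le1$ and $\int_0^{t_1}\sum_j|\dot\theta_j|\,dt\le\theta t_1w_0(1+4K)\le\theta d$. Hence

$$|\mathbb E\phi(Y(t_1))-\mathbb E\phi(Y(0))|\le d^2\big((\theta\Lambda)^{K+1}+e^{-L^3/5}\big).\tag{7}$$

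Since $\theta\Lambda\le1/L$, we conclude that $\mathrm{TV}(Y(0),Y(t_1))=O(d^{-3})$.

**The three cases.** We have $s\ge(1-\varepsilon/2)r$. Part (b) now follows from Lemma 9(b).

In part (a), concavity gives $D(s)\ge(s/r)D(r)$, so $m\le(1-\varepsilon/2)D(s)$. By Lemma 9(a) with $\varepsilon/2$, the sketch is $s$-regular except with probability $e^{-L^3}$. Given the sensing vectors, $y$ is a function of $\Pi\Sigma$ plus independent noise. This proves (a).

For the last assertion, take instead $\theta=1$ and $K=\lceil15/\gamma\rceil$. Lemma 9(a) gives $\rho/s\le L^bd^{-\gamma}$, so $\Lambda\le d^{-\gamma/3}$. The right side of (7) is again $O(d^{-3})$, and $\mu=c\varepsilon^3K^{-4}$ is a constant. ∎

### A.3. Proof of Theorem 4

In this subsection $C_\varepsilon$ denotes constants depending only on $\varepsilon$. We need two lemmas.

**Lemma 13.** *With probability at least $1-d^{-2}$, $\|\widetilde\Sigma-\Sigma\|_F\le C_\varepsilon\delta$.*

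*Proof.* We may assume $\delta>0$. The case $\delta=0$ follows by letting $\delta\downarrow0$, since $\widetilde\Sigma$ does not depend on $\delta$.

Let $\mathcal D(Z)=(a_{i+1}^\top Za_{i+1}-a_i^\top Za_i)_{i<m_0}$. Except with exponentially small probability, $\|\eta\|_1\le2\delta m_0$. The error $Z=\widetilde\Sigma-\Sigma$ then satisfies

$$\|\mathcal D(Z)\|_1\le8\delta m_0,\qquad\operatorname{rank}(\Sigma+Z)\le r.\tag{8}$$

We use the $\ell_2/\ell_1$ restricted isometry property of [2]. It states that, with probability $1-Ce^{-cm_0}$, differences over disjoint pairs of measurements have $\ell_1$ norm between $cm_0\|Z\|_F$ and $Cm_0\|Z\|_F$, for all symmetric $Z$ of rank at most $cm_0/d$. Apply it to the odd and even coordinates of $\mathcal D$. For the upper bound, also split $Z$ into boundedly many pieces of small rank. With absolute constants we obtain

$$\|\mathcal D(Z)\|_1\ge cm_0\|Z\|_F\ \ (\operatorname{rank}Z\le c_0r),\qquad\|\mathcal D(Z)\|_1\le Cm_0\|Z\|_F\ \ (\operatorname{rank}Z\le2r).\tag{9}$$

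Let $\kappa=\min(c_0,\varepsilon/20)$ and $j=\lfloor\kappa r\rfloor$. Write $Z=Z'+Z''$, where $Z'$ is a best rank-$j$ approximation. Then $\|Z''\|\le\|Z\|_F/\sqrt{\kappa r}$. If $\|Z''\|_F\le c_1\|Z\|_F$ for a small absolute $c_1$, then (8) and (9) give $\|Z\|_F\le C\delta$. Call the remaining matrices *flat*.

**One flat matrix.** For flat $Z$ we have $\|Z''\|\le\|Z''\|_F/2$. By concavity of the logarithm, the characteristic function of $a^\top Za$ has modulus at most

$$\prod_l\big(1+4\lambda_l(Z'')^2\xi^2\big)^{-1/4}\le\big(1+\|Z''\|_F^2\xi^2\big)^{-1}.$$

So $a^\top Za$ has density at most $1/(2c_1\|Z\|_F)$. Conditioning on $a_1$ and using the volume of the $\ell_1$ ball gives

$$\mathbb P\big(\|\mathcal D(Z)\|_1\le tm_0\big)\le(Ct/\|Z\|_F)^{m_0-1}.\tag{10}$$

**A net.** We claim that for $0<t\le1$ the set $\{Z:\|Z\|_F\le R,\ \operatorname{rank}(\Sigma+Z)\le r\}$ is covered by $(C_\varepsilon/t)^{(1+\varepsilon/5)D(r)}$ balls of radius $tR$. Rescale so that $R=1$.

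Rank-$l$ projections in $\mathbb R^q$ have a spectral-norm $t$-net of size $(C/t)^{l(q-l)}$ [23]. Hence the symmetric $q\times q$ matrices of rank at most $l$ in the unit Frobenius ball have a $t$-net of size $(C/t)^{lq-l(l-1)/2}$. This covers $Z'$ with exponent $D(j)$.

For $Z''$, put $\tau=(\kappa r)^{-1/2}$. Write $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the $k$ eigenvalues above $2\tau$. Let $E$ and $B$ be the upper-left and lower-left blocks of $Z''$. Then $\Sigma_1+E\succeq\tau I$ and $\|B(\Sigma_1+E)^{-1}\|\le1$. The lower-right block of $Z''$ equals

$$S+B(\Sigma_1+E)^{-1}B^\top-\Sigma_2,$$

where $S$ is a Schur complement of $\Sigma+Z''$. It has rank at most $r_1-k$, where $r_1=\min(d,r+j)$, and $\|S\|_F\le2+2/\sqrt\kappa$.

By the resolvent identity and $\|B(\Sigma_1+E)^{-1}\|\le1$, the matrix $Z''$ is a $C$-Lipschitz function of $(E,B,S)$ in Frobenius norm. The covering exponents of $E$, $B$ and $S$ add up to $D(r_1)$. Finally,
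$$D(j)+D(r_1)\le D(r)+2jd\le(1+\varepsilon/5)D(r),$$
which proves the claim.

**Union bound.** For $R\ge C\delta$, take a $\delta$-net inside the set of flat $Z$ with $R/2<\|Z\|_F\le R$ and $\operatorname{rank}(\Sigma+Z)\le r$. Two members of this set differ by a matrix of rank at most $2r$. By (9) and (10), the probability that some member satisfies (8) is at most

$$(C_\varepsilon R/\delta)^{(1+\varepsilon/5)D(r)}(C\delta/R)^{m_0-1}\le(C'_\varepsilon\delta/R)^{\varepsilon D(r)/5}.$$

Sum this over $R=2^lC'_\varepsilon\delta$, $l\ge1$. ∎

Condition on $\widetilde\Sigma$ satisfying Lemma 13. The matrices $E_l=Y_l-\Sigma$ are then independent and centered.

**Lemma 14.** *For fixed $P,Q$ with at most $p\le d$ columns, with probability at least $1-d^{-2}$,*

$$\|P^\top E_lQ\|\le C_\varepsilon\delta\sqrt{(p+L)/m}\;\|P\|\|Q\|.$$

*Proof.* The vectors $u_i,v_i$ are independent standard Gaussians. The residual $e_i=z_i-u_i^\top\widetilde\Sigma v_i$ equals $u_i^\top(\Sigma-\widetilde\Sigma)v_i$ plus noise. So $\mathbb E[e_iu_iv_i^\top]=\Sigma-\widetilde\Sigma$, and $e_i$ has sub-exponential norm at most $C_\varepsilon\delta$.

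Truncate $e_i$ at $\tau=C_\varepsilon\delta\log n$, chosen so that $\mathbb P(|e_i|>\tau)\le n^{-4}$. For unit vectors $x,x'$, truncation changes the mean of $e_i\langle u_i,x\rangle\langle v_i,x'\rangle$ by at most $C_\varepsilon\delta n^{-2}$. By the Cauchy–Schwarz inequality, the truncated variable has $k$-th absolute moment at most $C_\varepsilon\delta^2(2\tau)^{k-2}k!$ for $k\ge2$.

Apply Bernstein's inequality on $\frac14$-nets of the unit spheres in the ranges of $P$ and $Q$. This gives the factor

$$C_\varepsilon\big(\delta\sqrt{(p+L)/n}+\tau(p+L)/n\big).$$

The first term dominates, because $n\ge\varepsilon m/30\ge\varepsilon dL^3/60$. ∎

*Proof of Theorem 4.* If $\delta=0$, all $E_l$ vanish and the algorithm is exact. Let $\delta>0$, and choose $C_1$ so that Lemma 14 gives $\|E_0\|,\|E_2\|\le\lambda$. If $C_2\ge4C_1$, Weyl's inequality gives $\widehat r=r_*$, and the retained eigenvalues of $Y_0$ are at least $3\lambda$.

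Write $\Sigma=U\Theta U^\top$ with $\Theta=\operatorname{diag}(\sigma_1,\dots,\sigma_{r_*})$. Since $U_\perp^\top Y_0V=U_\perp^\top E_0V$, we get $\|U_\perp^\top V\|\le1/3$. Thus $W=V(U^\top V)^{-1}$ satisfies $\|W\|\le2$ and $\Sigma W=U\Theta$. Replacing $V$ by $W$ does not change the roots in Step 4. The two matrices there become

$$A=\Theta^2+\operatorname{sym}\big(W^\top E_1U\Theta+\Theta U^\top E_2W+W^\top E_1E_2W\big),\qquad B=\Theta+W^\top E_1W.$$

Let $\beta=C_\varepsilon\delta\sqrt{(r_*+L)/m}$. Conditionally on $W$, Lemma 14 bounds the norms of $W^\top E_1U$, $U^\top E_2W$ and $W^\top E_1W$ by $\beta$. Conditioning also on $E_2$, it gives $\|W^\top E_1E_2W\|\le\beta\lambda$. Hence

$$\big|x^\top Ax-\|\Theta x\|^2\big|\le3\beta\|x\|\|\Theta x\|,\qquad|x^\top Bx-x^\top\Theta x|\le\beta\|x\|^2.$$

Take $C_2$ so large that $\sigma_{r_*}\ge24\beta$. Then $B\succ0$. Fix $j$, and put $t=\sigma_j$ and $z_\pm=t\pm12\beta$. Using $2\|x\|\|\Theta x\|\le t\|x\|^2+\|\Theta x\|^2/t$, we obtain

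$$\Big|x^\top(A-z_\pm B)x-\sum_lx_l^2\sigma_l(\sigma_l-z_\pm)\Big|\le3\beta\sum_lx_l^2\,(t+\sigma_l^2/t).$$

For $l\ge j$ we have $\sigma_l(z_+-\sigma_l)\ge6\beta t$, as is seen by separating the cases $\sigma_l\ge t/2$ and $\sigma_l<t/2$. So $A-z_+B\preceq0$ on the span of the coordinates $l\ge j$.

For $l\le j$ we have $\sigma_l(\sigma_l-z_-)\ge12\beta\sigma_l^2/t$. So $A-z_-B\succeq0$ on the span of the coordinates $l\le j$.

The min–max principle now gives $|\widehat\sigma_j-\sigma_j|\le12\beta$. The exceptional events have total probability $O(d^{-2})$. ∎

### A.4. Proof of Corollary 5

*Proof.* For (i), apply Theorem 3 with $\varepsilon/4$ in place of $\varepsilon$, and with ranks $\lfloor(1-\varepsilon/2)r\rfloor$ and $\lfloor(1-\varepsilon/4)r\rfloor$. Its condition on $m$ holds by concavity of $D$. Both priors are supported on $\mathcal C$. Their ranks differ by at least $\varepsilon r/5$, so their spectra differ in $\ell_1$ by at least $\varepsilon r\mu/10\ge2r\nu$. An estimator violating (i) would distinguish the priors with total error probability below $2/3$. This contradicts the total variation bound.

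For (ii), $m\ge rd/2$ gives $C_2\delta\sqrt{d/m}\le\nu$, so Theorem 4 applies. ∎

### A.5. Proof of Proposition 6

*Proof.* Form $K$ batches of $n=\lfloor m/(2K)\rfloor$ pairs as in Algorithm 1. Let $Y_l=\frac1n\sum_iz_iu_iv_i^\top=\Sigma+E_l$. The $E_l$ are independent and centered. By (F1), $\mathbb E\langle E_l,M\rangle^2\le\omega\|M\|_F^2$ for all $M$, where $\omega=Cr/n$.

The statistic $\operatorname{tr}(Y_1\cdots Y_k)$ is unbiased for $\operatorname{tr}\Sigma^k$. It expands into $2^k$ orthogonal terms, each multilinear in a subset of the $E_l$. Replacing these factors one at a time by matrices with independent $N(0,\omega)$ entries can only increase the second moment. A term with $h\ge1$ such factors then has second moment $\omega^h\prod_{i\le h}\|\Sigma^{k_i}\|_F^2\le(\omega d)^h$, where the $k_i\ge0$ count the copies of $\Sigma$ between them. So the variance is at most $(1+\omega d)^k$.

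Choose a nonincreasing $\widehat\sigma\in[0,1]^r$ whose first $K$ power sums are closest in Euclidean norm to these statistics. By [9], two distributions on $[-1,1]$ whose first $K$ moments differ by a vector $\Delta$ are within Wasserstein-1 distance $C/K+C3^K\|\Delta\|$. Applying this to the empirical distributions of $\widehat\sigma$ and $\sigma$ gives the bound. For the last statement, take $K=\lfloor\log r/(4\log\log r)\rfloor$. ∎
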